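\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\zz}{\langle z\rangle}

\title[The sharp rank condition for solution extraction]{The sharp rank condition for solution extraction in fractional programs with convex polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Charnes--Cooper relaxation of order $r$ of a fractional program with convex polynomial data is known to return a minimizer when an optimal moment matrix has rank one.
By a theorem of Blekherman, rank at most $3r-3$ is enough for $r\geq3$.
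We prove that this bound cannot be raised when $r$ is large, in spite of convexity.
For every sufficiently large $r$, we construct a convex problem of degree $2r$ on a square whose relaxation has a unique optimal moment matrix, of rank $3r-2$, and returns neither the optimal value nor a minimizer.
We also obtain one positive convex polynomial in two variables that is not a sum of squares modulo the equation of three lines.
At every order $r$ that is at least half its degree, it violates Jensen's inequality for a positive semidefinite moment matrix of rank $3r-2$.
\end{abstract}

\keywords{Fractional programs; convex polynomials; moment matrices; solution extraction; Jensen's inequality; Chebyshev polynomials.}

\maketitle

\section{Introduction}\label{sect:1}

A fractional program asks for the least value of a ratio of two functions.
We consider the problem
\begin{equation}\label{FP}
\inf_{z\in K}\frac{f(z)}{g(z)},\qquad K:=\{z\in\R^n\mid h_i(z)\leq0,\ i=1,\ldots,m\},\tag{FP}
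\end{equation}
where $f,-g,h_1,\ldots,h_m$ are convex polynomials of degree at most $2d$.
Yang, Jiao, and Lee~\cite{YJL} combined the Charnes--Cooper transformation~\cite{CC} with the high-degree perturbations of Lasserre and Netzer~\cite{LN}.
They obtained a convergent hierarchy of semidefinite relaxations of~\eqref{FP}, indexed by an order $r\geq d$.
If an optimal moment matrix has rank one, its normalized first moments form a minimizer~\cite[Theorem~4.4]{YJL}.
For SOS-convex data, they need no rank condition at all.
The present paper asks how large the rank may be for data that are merely convex.

The classical rank condition is the flatness condition of Curto and Fialkow~\cite{CF}, which compares two moment matrices.
Blekherman~\cite{Ble15} found a condition on a single matrix.
For $r\geq3$, a positive semidefinite moment matrix of order $r$ and rank at most $3r-3$ comes from a measure on projective space.
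Lasserre~\cite{Las25} used this theorem to certify the exactness of moment relaxations.
The number $3r-3$ is optimal for the moment problem, by examples based on Cayley--Bacharach relations~\cite{Ble12,Ble15,BS}.

Those examples do not answer our question.
Extraction from convex data does not require a measure.
It requires only Jensen's inequality, which holds at every rank for SOS-convex polynomials~\cite{Las09}.
Convex polynomials need not be SOS-convex~\cite{AP}, but a failure of Jensen's inequality requires more, namely a nonnegative convex polynomial that is not a sum of squares.
Blekherman~\cite{Ble09} proved that such polynomials exist in many variables, and Saunderson~\cite{Sau} gave a quartic form in $272$ variables.
In the opposite direction, convex quaternary quartic forms~\cite{ElK} and convex ternary sextic forms~\cite{Sextic} are sums of squares.
Thus, for convex forms in these two cases, Jensen's inequality is not threatened by the Cayley--Bacharach examples of smallest rank at the level of nonnegativity.
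One might therefore expect convexity to raise Blekherman's threshold.
We show that it does not, once $r$ is large.

\subsection*{Contributions}
The results are as follows.
\begin{enumerate}[\upshape (i)]
\item For every sufficiently large $r$, we construct a convex sum of squares of degree $2r$ in two variables that is annihilated by exactly one normalized positive functional.
This functional has rank $3r-2$ (Theorem~\ref{thm:core}).
\item For $r\geq3$, the rank-one condition of~\cite{YJL} can be replaced by rank at most $3r-3$ (Theorem~\ref{thm:pos}).
This is a short consequence of~\cite{Ble15}.
\item For every sufficiently large $r$, this bound is sharp.
There is a problem of degree $2r$ on $[-1,1]^2$ whose relaxation has a unique optimal solution, of rank $3r-2$, and gives a wrong value and a wrong point (Theorem~\ref{thm:sharp}).
\item Bounding the degree does not help if the bound is large enough.
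One fixed convex polynomial violates Jensen's inequality at rank $3r-2$ for every $r$ that is at least half its degree (Theorem~\ref{thm:fixed}).
\end{enumerate}

Section~\ref{sect:2} fixes the notation and recalls three known results.
Section~\ref{sect:3} contains the construction.
Section~\ref{sect:4} applies it to the relaxations of~\eqref{FP}, and Section~\ref{sect:5} lists what remains open.

\section{Preliminaries}\label{sect:2}

\subsection{Basic notation}
We write $\R[z]_j$ for the real polynomials of degree at most $j$, and $p^{(j)}$ for the homogeneous part of degree $j$ of $p$.
A sum of squares of polynomials is called SOS.
Put $\zz:=(1+\|z\|^2)^{1/2}$.

A linear functional $\Lambda$ on $\R[z]_{2r}$ is \emph{positive} if its moment matrix $\mathbf M_r(\Lambda)$, that is, the form $(p,p')\mapsto\Lambda(pp')$ on $\R[z]_r$, is positive semidefinite.
The \emph{rank} and the \emph{kernel} of $\Lambda$ are those of this form.
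If $\Lambda(1)>0$, the \emph{barycenter} of $\Lambda$ is
\[
\bar z:=\frac{1}{\Lambda(1)}\bigl(\Lambda(z_1),\ldots,\Lambda(z_n)\bigr).
\]
Jensen's inequality for $p$ and $\Lambda$ is the inequality $\Lambda(p)\geq\Lambda(1)p(\bar z)$.

\subsection{Real polynomials}
The first lemma is Blekherman's theorem on forms, stated after dehomogenization.

\begin{lemma}[{\cite{Ble15}}]\label{lem:ble}
Let $r\geq3$, and let $\Lambda$ be a positive functional on $\R[z]_{2r}$ of rank at most $3r-3$.
Then there are finitely many weights $\omega_j>0$ and points $a_j,v_l\in\R^n$ such that
\[
\Lambda(p)=\sum_j\omega_j\,p(a_j)+\sum_l p^{(2r)}(v_l)\quad\text{for all }p\in\R[z]_{2r}.
\]
\end{lemma}

If $p\in\R[z]_{2r}$ is convex, then $p^{(2r)}\geq0$.
Hence such a functional satisfies Jensen's inequality for every convex $p\in\R[z]_{2r}$, provided that $\Lambda(1)>0$.

The second lemma is Hermite's theorem.

\begin{lemma}[{\cite[Chapter XV]{Gan}}]\label{lem:hermite}
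Let $u,v\in\R[x]$ be coprime, with $\deg v<\deg u$.
The symmetric form
\[
(p,p')\mapsto\sum_{a\in\mathbb C,\ u(a)=0}\Res_{a}\frac{pp'}{uv}
\]
on $\R[x]/(u)$ is nondegenerate.
Its numbers of positive and negative squares are the numbers of roots of $u+iv$ in the lower and upper half-planes, respectively.
\end{lemma}

Indeed, multiplying both arguments by $v$ gives the Hankel form of $v/u$, whose signature is the Cauchy index of $v/u$.

Give the variables $x$ and $t$ the weights $1$ and $2$.
For a weighted homogeneous polynomial $p(x,t)$, put $\|p\|:=\max_{|x|\leq2}|p(x,1)|$, with $x$ real.
Let $\zeta_\pm$ be the roots of $\zeta^2-x\zeta+t$, and let $\rho:=\max|\zeta_\pm|$.
Then
\[
\max\{|x|/2,|t|^{1/2}\}\leq\rho\leq|x|+|t|^{1/2}.
\]

\begin{lemma}\label{lem:markov}
If $p(x,t)$ is weighted homogeneous of degree $j$, then $|p|\leq\|p\|\rho^j$ everywhere, and $\|\partial_xp\|,\|\partial_tp\|\leq j^2\|p\|$.
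\end{lemma}

\begin{proof}
Bernstein's lemma gives $|p(\zeta+\zeta^{-1},1)|\leq\|p\||\zeta|^j$ for complex $|\zeta|\geq1$, and the first claim follows by homogeneity.
Markov's inequality gives $\|\partial_xp\|\leq j^2\|p\|/2$; see~\cite{BE} for both inequalities.
Euler's identity $2t\,\partial_tp=jp-x\,\partial_xp$ gives the last bound.
\end{proof}

\section{A Convex Polynomial on the Boundary of the SOS Cone}\label{sect:3}

In this section, $z=(x,y)\in\R^2$ and $c:=y^3-y$.
The cubic $c=0$ consists of three parallel lines.

\begin{theorem}\label{thm:core}
For every sufficiently large $r$, there are an SOS polynomial $\sigma\in\R[x,y]_{2r}$ and a positive functional $\Lambda$ on $\R[x,y]_{2r}$, with $\Lambda(1)=1$, such that the following statements hold.
\begin{enumerate}[\upshape (i)]
\item $\sigma>0$ on $\R^2$, and $\nabla^2\sigma\succeq\kappa\zz^{2r-2}I$ for some $\kappa>0$.
\item $\Lambda$ vanishes on the multiples of $c$ and has rank $3r-2$.
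Moreover, $\Lambda((y-a)^{2r})>0$ for all $a\in\R$.
\item The positive functionals that vanish at $\sigma$ are exactly the nonnegative multiples of $\Lambda$.
\end{enumerate}
\end{theorem}

By (i), the form $\sigma^{(2r)}$ is positive definite, and every polynomial in $\R[x,y]_{2r}$ close enough to $\sigma$ is positive and convex.

We first describe the idea.
We shall have $\sigma=|q|^2$ on the three lines, for a complex polynomial $q$ of degree $r$.
The functional $\Lambda$ will be positive because, with one exception, the roots of $q$ lie below the real axis on the outer lines and above it on the middle line.
The sum of the roots is an affine function of $y$, so the exceptional root must balance all the others.
Multiplication by a high power of $1+\|z\|^2$ is a known way to gain convexity~\cite{KS}, but it creates too many roots far from the real axis.
We use instead a multiplier of Chebyshev type and of degree $2N$.
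The imaginary parts of its roots have total size $O(\log N)$, while it has enough curvature to absorb a root at distance $N^{1/5}$.

Write $r=N+k$, with $N$ even and $k\in\{2500,2501\}$, and set
\[
s:=200,\qquad \varepsilon:=10^{-6},\qquad b:=N^{1/5},\qquad \chi(y):=1+\varepsilon y-\varepsilon^2y^2 .
\]
All statements are for large $N$.
The constants implied by $O$, $\lesssim$, and $\asymp$ depend neither on $N$ nor on the point.
The letter $\nu$ denotes a multi-index with $|\nu|\leq2$.
A function of $(x,t)$ is regarded as a function of $(x,y)$ through $t=\chi(y)$.
A polynomial of weighted degree $j$ then has degree at most $j$.

\subsection{The multiplier}
Define the weighted homogeneous polynomials
\[
D:=\zeta_+^N+\zeta_-^N,\qquad Z:=t^{N-2}(25t+x^2)^2,\qquad F:=D^2+N^8Z .
\]
Here $D(x,1)=2T_N(x/2)$, where $T_N$ is the Chebyshev polynomial.
The polynomial $F$ is SOS, has weighted degree $2N$, and satisfies
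\begin{equation}\label{eq:F}
\|F\|\lesssim N^8,\qquad F\geq\rho^{2N}\ \text{ at real points}.
\end{equation}
For the lower bound, use $D^2$ if $\zeta_\pm$ are real, and use $Z$ and $\rho^2=t$ otherwise.

Consider the region
\[
W:=\{|y|\leq10^3(1+|x|)\},\qquad W_1:=W\cap\{|x|\leq4\},\qquad W_2:=W\setminus W_1 .
\]
On $W_1$, we have $|\chi-1|\leq10^{-2}$ and $\chi'\asymp1$.
On $W_2$, we have $|\chi|\leq x^2/15$, so $\zeta_\pm$ are real and $|\chi|\leq\rho^2/12$.
On all of $W$, we have $1+|x|\leq3.1\rho$, $\rho\asymp\zz$, and $|\chi'|\lesssim\rho$.

\begin{lemma}\label{lem:convex}
Let $\Omega$ be a positive smooth function on $W$, depending on $N$, such that
\begin{equation}\label{eq:adm}
|\partial^\nu\Omega|\lesssim(b^2/\rho)^{|\nu|}\Omega\ \text{ on }W,\qquad
|\partial_x\Omega|+|\partial_x^2\Omega|\lesssim b^{-1}\Omega\ \text{ on }W_1 .
\end{equation}
Then $\nabla^2(\Omega F)\succeq\kappa\,\Omega\rho^{2N-2}I$ on $W$, with $\kappa>0$ independent of $N$.
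\end{lemma}

\begin{proof}
Derivatives along a unit vector $(\xi,\eta)$ are denoted by dots, or by a subscript.
Let $W^*$ be the part of $W$ where $\rho\geq(1+N^{-1}\log N)|\chi|^{1/2}$.
It contains $W_2$.

\emph{Step 1: the term $\Omega\rho^{2N}$ on $W^*$.}
By symmetry, assume that $x>0$.
Then $\rho$ is smooth and $\rho^2-x\rho+\chi=0$.
Put
\[
\theta:=\frac{2\rho-x}{\rho}=1-\frac{\chi}{\rho^2}\in\Bigl[\frac{\log N}{N},2\Bigr],\qquad P:=\frac{\dot\rho}{\rho},\qquad S:=\frac\eta\rho .
\]
Differentiating the equation twice, and using $\chi''=-2\varepsilon^2$, gives
\begin{equation}\label{eq:rho}
\frac\xi\rho=\theta P+\frac{\chi'}\rho S,\qquad
\theta\,\frac{\ddot\rho}{\rho}=2(\theta-1)P^2+2\frac{\chi'}\rho PS+2\varepsilon^2S^2 .
\end{equation}
The first identity shows that $\rho^{-2}\lesssim P^2+S^2$.
The second shows that $\theta\ddot\rho/\rho\geq\varepsilon^2S^2-O(P^2)$.
Since $N/\theta=o(N^2)$, it follows that
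\[
\frac{(\rho^{2N})_{(\xi,\eta)(\xi,\eta)}}{\rho^{2N}}=2N(2N-1)P^2+2N\frac{\ddot\rho}\rho\geq3N^2P^2+\varepsilon^2NS^2 .
\]
By~\eqref{eq:adm}, the factor $\Omega$ changes this relative second derivative by at most
\[
O\bigl(N|P|b^2/\rho+b^4/\rho^2\bigr)\leq N^2P^2+O(b^4/\rho^2).
\]
As $b^4=o(N)$, we obtain
\begin{equation}\label{eq:outer}
\nabla^2(\Omega\rho^{2N})\gtrsim N\Omega\rho^{2N-2}I\quad\text{on }W^* .
\end{equation}

\emph{Step 2: the region $W_2$.}
Here $F-\rho^{2N}=(\chi/\rho)^{2N}+2\chi^N+N^8Z$.
Its derivatives of order $|\nu|$ are $O(N^{10}12^{-N}\rho^{2N-|\nu|})$.
Thus \eqref{eq:adm} and~\eqref{eq:outer} give the claim.

\emph{Step 3: the region $W_1$.}
Put $\varphi:=\log(\Omega Z)$.
Since $25\chi-x^2\geq8$ on $W_1$, the bounds~\eqref{eq:adm} give
\[
\varphi_x=O(1),\quad \varphi_y\asymp N,\quad \varphi_{xx}\asymp1,\quad \varphi_{xy}=O(b^4),\quad \varphi_{yy}=O(N).
\]
Hence $\dot\varphi^2+\varphi_{xx}\xi^2\gtrsim\xi^2+N^2\eta^2$, and the other terms of $\ddot\varphi$ are $o(\xi^2+N^2\eta^2)$.
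Therefore,
\begin{equation}\label{eq:inner}
\nabla^2(N^8\Omega Z)\gtrsim N^8\Omega\chi^NI\quad\text{on }W_1 .
\end{equation}
On $W_1\setminus W^*$, write $F=N^8Z+R$ with $R=D^2$.
Here $\rho^{2N}\leq N^2\chi^N$, so Lemma~\ref{lem:markov} gives $|\partial^\nu R|\lesssim N^6\chi^N$.
On $W_1\cap W^*$, write $F=N^8Z+\rho^{2N}+R$ with $R=2\chi^N+(\chi/\rho)^{2N}$.
By~\eqref{eq:rho}, we have $|\dot\rho|\lesssim N$ and $|\ddot\rho|\lesssim N^3$, so the same bound on $R$ holds.
In both cases, $\|\nabla^2(\Omega R)\|\lesssim N^6b^4\Omega\chi^N$, which is absorbed by~\eqref{eq:inner}.
Adding~\eqref{eq:outer} in the second case completes the proof.
\end{proof}

Next, we factor $F$ according to the position of its roots.

\begin{lemma}\label{lem:factor}
There are points $\beta_1,\ldots,\beta_N$ in the open lower half-plane, with $|\beta_l|\leq3$, and a number $0<A\lesssim\log N$, with the following properties.
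\begin{enumerate}[\upshape (i)]
\item There are real weighted homogeneous polynomials $E,U,V$, of degrees $N,N-1,N-2$ and of norms $O(N^5)$, such that
\begin{gather*}
E(x,a^2)+iaU(x,a^2)=\prod_l(x-a\beta_l),\\
F=E^2+tU^2,\qquad AE-xU=tV .
\end{gather*}
\item Let $x\neq0$ and $t$ be complex, with $|t|^{1/2}\leq|x|/(2\log N)$, and let $\zeta$ be the root $\zeta_\pm$ of larger modulus.
Then
\begin{align*}
F/\zeta^{2N}&=1+O(2^{-N}),& E/\zeta^N&=1+O(|t||x|^{-2}\log^2N),\\
U/\zeta^N&=O(|x|^{-1}\log N),& V/\zeta^N&=O(|x|^{-2}\log^3N).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The polynomial $F(x,1)$ is monic, even, and positive on $\R$.
Let $\beta_l$ be its roots in the lower half-plane.
Write a root as $\zeta+\zeta^{-1}$ with $|\zeta|\geq1$.
The equation $D^2=-N^8Z$ gives $|\zeta|^N-1\leq29N^4|\zeta|^2$, so $|\zeta|=1+O(N^{-1}\log N)$.
Hence $|\beta_l|\leq3$ and $A:=-\sum_l\operatorname{Im}\beta_l\lesssim\log N$.

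The family $(\beta_l)$ is invariant under $\beta\mapsto-\bar\beta$.
Its elementary symmetric functions are therefore alternately imaginary and real.
This defines $E=x^N+\cdots$ and $U=Ax^{N-1}+\cdots$, and gives $F=E^2+tU^2$.
The polynomial $AE-xU$ is divisible by $t$, which defines $V$.
The bounds on the norms follow from~\eqref{eq:F}.

(ii) Write $t=\tau^2x^2$ with $|\tau|\leq1/\log N$.
The estimate for $F$ follows from $F=\zeta^{2N}+2t^N+(t/\zeta)^{2N}+N^8Z$.
The function $H(\tau):=\zeta^{-N}\prod_l(x-\tau x\beta_l)$ depends only on $\tau$ and is holomorphic.
It satisfies
\[
H(\tau)H(-\tau)=\frac F{\zeta^{2N}},\qquad
\frac{H(\tau)}{H(-\tau)}=\prod_l\frac{1-\tau\beta_l}{1-\tau\bar\beta_l}=e^{O(A|\tau|)} .
\]
Thus $H=O(1)$ on the disc $|\tau|\leq1/\log N$.
Also, $H(0)=1$ and $H'(0)=iA$.
By Cauchy's estimates, on the disc of half the radius its even and odd parts are
\[
E/\zeta^N=1+O(|\tau|^2\log^2N),\qquad i\tau xU/\zeta^N=iA\tau+O(|\tau|^3\log^3N).
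\]
The three remaining estimates follow.
\end{proof}

\subsection{The polynomial $\sigma$}
By Hermite interpolation, there is a real polynomial $\lambda(y)$ of degree less than $6s$, independent of $N$, such that
\[
\lambda(\pm1)=\sqrt{\chi(\pm1)},\qquad\lambda(0)=-1,\qquad c^{2s}\text{ divides }\lambda^2-\chi .
\]
Denote by $[\pi]$ the remainder of a polynomial $\pi(y)$ modulo $c$, and write $[\lambda]=\lambda_0+\lambda_1y+\lambda_2y^2$.
Then $\lambda_2>0$.
Put
\[
X:=x/b,\qquad w:=(1+X^2+y^2)^{1/2},\qquad\mu:=2k-1+\lambda_2A/b,
\]
and
\[
\Psi:=y^2(X+i)^k+(1-y^2)(X-i)^{k-1}(X+i\mu)=\sum_{j=0}^k\psi_j(y)X^j .
\]
The product $\Psi\cdot(E+i\lambda U)$ has the required roots on the three lines, but its degree is too high.
We reduce the degree modulo $c$ by setting
\[
q:=\alpha_0E+\alpha_1U+\alpha_2V,
\]
where
\begin{align*}
\alpha_0&:=\Psi+i\lambda_2(A/b)\,y^2X^{k-1},\\
\alpha_1&:=i\sum_{j<k/2}\psi_j\lambda X^j+i\sum_{k/2\leq j<k}[\psi_j\lambda]X^j+i(\lambda_0+\lambda_1y)X^k,\\
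\alpha_2&:=-i(\lambda_2/b)\,[y^2\chi]X^{k-1}.
\end{align*}
We have $\psi_k=1$ and $\psi_{k-1}=i(\mu-k+1)-i\lambda_2(A/b)y^2$.
Hence $\alpha_j$, as a polynomial in $(X,y)$, has degree at most $k+j$ and bounded coefficients.
In particular, $\deg q\leq r$.
Since $\alpha_1\equiv i\lambda\Psi-i\lambda_2y^2X^k$ modulo $c$ and $AE-xU=\chi V$, we get
\begin{equation}\label{eq:qmod}
q\equiv\Psi\cdot(E+i\lambda U)\pmod c .
\end{equation}
Finally, define
\begin{equation}\label{eq:sigma}
\sigma:=|q|^2+\bigl(c^2w^{2k-6}+b^{2s}c^{2s}w^{2k-6s}\bigr)F+G,\qquad G:=c^2\Bigl(\frac{\zz^2}{100}\Bigr)^{r-3}.
\end{equation}
This is an SOS polynomial of degree at most $2r$, and $\sigma\equiv|q|^2$ modulo $c$.

\begin{lemma}\label{lem:omega}
On $W$, the function $\Omega:=(\sigma-G)/F$ satisfies~\eqref{eq:adm} and $\Omega\gtrsim w^{2k}$.
\end{lemma}

\begin{proof}
Write $\hat\partial$ for derivatives in $(X,y)$, and put $\tilde c:=c/w^3$.
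Then $\Omega=\Omega_0+e$, where
\[
\Omega_0:=|\alpha_0|^2+w^{2k}\bigl(\tilde c^2+(b\tilde c)^{2s}\bigr),\qquad e:=|q|^2/F-|\alpha_0|^2 .
\]
For fixed $k$, the polynomial $\alpha_0$ converges as $N\to\infty$ to $\Psi$ with $\mu=2k-1$.
This limit has no real zero on the three lines.
It does not vanish at their common point at infinity either, because $\psi_k=1$.
By compactness of the real projective plane, $|\alpha_0|^2+w^{2k}\tilde c^2\asymp w^{2k}$.
Since $|\hat\partial^\nu\tilde c|\lesssim w^{-|\nu|}$ and $c$ does not depend on $X$, we obtain
\begin{gather*}
\Omega_0\asymp w^{2k}\bigl(1+(b\tilde c)^{2s}\bigr),\\
|\hat\partial^\nu\Omega_0|\lesssim(b/w)^{|\nu|}\Omega_0,\qquad
|\partial_X\Omega_0|+|\partial_X^2\Omega_0|\lesssim\Omega_0 .
\end{gather*}
Now $\partial_x=b^{-1}\partial_X$, and $\rho/b\lesssim w\lesssim\rho$ on $W$.
It therefore suffices to prove that, uniformly on $W$,
\begin{equation}\label{eq:e}
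|\hat\partial^\nu e|=o\bigl(w^{-|\nu|}\Omega_0\bigr).
\end{equation}

Let $(p_0,p_1,p_2):=(E,U,V)$.
By Lemma~\ref{lem:markov}, on $W$ we have
\[
|\partial^\nu(p_jp_l)|\lesssim N^{10+2|\nu|}\rho^{2N-j-l-|\nu|},\qquad|\partial^\nu F|\lesssim N^{8+2|\nu|}\rho^{2N-|\nu|}.
\]
Together with $F\geq\rho^{2N}$, this gives
\begin{equation}\label{eq:crude}
|\hat\partial^\nu(p_jp_l/F)|\lesssim N^{31}w^{-j-l-|\nu|}.
\end{equation}

\emph{Case 1: $|\tilde c|\geq b^{-1/2}$.}
By~\eqref{eq:crude}, $|\hat\partial^\nu e|\lesssim N^{31}w^{2k-|\nu|}$, whereas $\Omega_0\gtrsim b^sw^{2k}=N^{40}w^{2k}$.
This proves~\eqref{eq:e}.

In the two remaining cases, $|\tilde c|<b^{-1/2}$.
This forces $|y|\leq2(1+|X|)$, since otherwise $|\tilde c|\geq3/32$.

\emph{Case 2: $|\tilde c|<b^{-1/2}$ and $|X|\leq b^{-1/4}$.}
Here $w\asymp1$ and $|c|\lesssim b^{-1/2}$.
The polynomials $\alpha_0-\Psi$, $\alpha_1-i\lambda\Psi$, and $\alpha_2$ are divisible by $X^{1250}$.
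Moreover,
\[
|E+i\lambda U|^2=F+(\lambda^2-\chi)U^2 .
\]
Thus $e$ is a combination of $1$ and the functions $p_jp_l/F$, with coefficients of the form $X^{1250}\pi+c^{400}\pi'$.
The polynomials $\pi,\pi'$ in $(X,y)$ have bounded degrees and coefficients.
By~\eqref{eq:crude},
\[
|\hat\partial^\nu e|\lesssim N^{31}(b^{-312}+b^{-199})=o(1).
\]

\emph{Case 3: $|\tilde c|<b^{-1/2}$ and $|X|>b^{-1/4}$.}
Here $w\lesssim b^{1/4}|X|$.
Consider the complex polydisc with center $(X,y)$ and radii $|X|/2$ and $w$.
At its points, $|\chi|\lesssim w^2$, $|\alpha_j|\lesssim w^{k+j}$, and $w/|x|\lesssim b^{-3/4}$, where $w$ is evaluated at the center.
Lemma~\ref{lem:factor}(ii) therefore applies and gives
\[
q/\zeta^N=\alpha_0+O\bigl(w^kb^{-3/4}\log^3N\bigr).
\]
The same holds for the polynomials $\bar q,\bar\alpha_0$ with conjugate coefficients.
Hence $e=q\bar q/F-\alpha_0\bar\alpha_0$ is holomorphic and $O(w^{2k}b^{-3/4}\log^3N)$ on the polydisc.
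Both radii are $\gtrsim b^{-1/4}w$, so Cauchy's estimates give
\[
|\hat\partial^\nu e|\lesssim w^{2k-|\nu|}b^{-1/4}\log^3N .
\]
This proves~\eqref{eq:e}.
\end{proof}

\begin{proposition}\label{prop:hess}
There is $\kappa>0$, depending on $N$, such that $\nabla^2\sigma\succeq\kappa\zz^{2r-2}I$ on $\R^2$.
\end{proposition}

\begin{proof}
Let $W_0:=\{|y|\leq2(1+|x|)\}\subset W$.
By Lemmas~\ref{lem:convex} and~\ref{lem:omega},
\begin{equation}\label{eq:onW}
\nabla^2(\sigma-G)\gtrsim b^{-2k}\rho^{2N}\zz^{2k-2}I\quad\text{on }W .
\end{equation}
On $W_0$, we have $\zz^2\leq5(1+|x|)^2\leq50\rho^2$.
Thus $\|\nabla^2G\|\lesssim N^22^{-N}\rho^{2N}\zz^{2k-2}$, and \eqref{eq:onW} gives the claim on $W_0$.

Outside $W_0$, we have $c^2\asymp\zz^6$ and $|\partial^\nu c^2|\lesssim\zz^{-|\nu|}c^2$.
Put $j:=r-3$, and let $P$ be the derivative of $\log\zz^2$ along a unit vector.
Then
\[
\frac{\ddot G}G\geq j(j-1)P^2+\frac{2j}{\zz^2}-O\Bigl(\frac{j|P|}{\zz}+\frac1{\zz^2}\Bigr)\geq\frac j{\zz^2}.
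\]
Consequently,
\begin{equation}\label{eq:G}
\nabla^2G\gtrsim100^{-N}\zz^{2r-2}I\quad\text{outside }W_0 .
\end{equation}
Together with~\eqref{eq:onW}, this gives the claim on $W\setminus W_0$.

Outside $W$, we have $\rho\leq|x|+1+\varepsilon|y|\leq\zz/500$.
The polynomial $\sigma-G$ is a sum of boundedly many products of two factors.
The first is weighted homogeneous, of some degree $l\in[2N-4,2N]$ and of norm $O(N^{10})$.
The second has degree at most $2r-l$ and coefficients $O(b^{2s})=O(N^{80})$.
Lemma~\ref{lem:markov} now gives
\[
\|\nabla^2(\sigma-G)\|\lesssim N^{100}\,500^{-2N}\zz^{2r-2},
\]
which is absorbed by~\eqref{eq:G}.
\end{proof}

\subsection{The annihilating functional}
The functional below is the residue form of a Cayley--Bacharach relation.
The use of such relations to build positive functionals goes back to Hilbert's method; see~\cite{Ble12,Ble15,BS}.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
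Write $q=u+iv$ with real $u,v$.
For a polynomial $p(x,y)$, write $p_j:=p(x,j)$, $j=-1,0,1$.
By~\eqref{eq:qmod} and Lemma~\ref{lem:factor},
\begin{align*}
q_{\pm1}&=(x/b+i)^k\prod_l\bigl(x-\sqrt{\chi(\pm1)}\,\beta_l\bigr),\\
q_0&=(x/b-i)^{k-1}(x/b+i\mu)\prod_l(x+\beta_l).
\end{align*}
All $r$ roots of $q_{\pm1}$ lie in the lower half-plane.
Exactly one root of $q_0$ does, and the others lie in the upper half-plane.
No $q_j$ has a pair of conjugate roots, since $\mu b>b>3$.
Thus $u_j$ and $v_j$ are coprime, and $\deg v_j<\deg u_j=r$.
It follows that $\sigma>0$ on the three lines, while $G>0$ elsewhere.
With Proposition~\ref{prop:hess}, this proves (i).

Put $(\omega_{-1},\omega_0,\omega_1):=(1,-2,1)$, and define
\[
\Lambda(p):=\sum_{j=-1}^1\omega_j\sum_{u_j(a)=0}\Res_a\frac{p_j}{u_jv_j}.
\]
This functional vanishes on the multiples of $c$.
The form $\Lambda(pp')$ is induced by a form $\mathcal B$ on the space $\mathcal A:=\prod_j\R[x]/(u_j)$ of dimension $3r$.
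By Lemma~\ref{lem:hermite}, $\mathcal B$ is nondegenerate and has exactly one negative square.

Let $R_l$ be the image of $\R[x,y]_l$ modulo $c$.
It has dimension $3l$ for $l\geq1$.
For $p\in R_r$, the coefficient of $x^r$ in $p_j$ is independent of $j$, and that of $x^{r-1}$ is affine in $j$.
The first fact shows that the map $R_r\to\mathcal A$ has kernel $\R u$.
Its image $\mathcal H$ is therefore a hyperplane.
Both facts, applied to $p$ and $u$, show that the coefficient of $x^{-1}$ in the expansion of $p_j/u_j$ at infinity is affine in $j$.
Hence
\[
\mathcal B(p,v)=\sum_j\omega_j\sum_a\Res_a\frac{p_j}{u_j}=0 .
\]
Since $v\neq0$ in $\mathcal A$, we get $\mathcal H=v^\perp$.
As $v\in\mathcal H$, the vector $v$ is isotropic.
A nondegenerate form with one negative square is positive semidefinite on the orthogonal complement of a nonzero isotropic vector, and its kernel there is spanned by that vector.
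Thus $\Lambda$ is positive, its rank is $3r-2$, and its kernel in $R_r$ is $\R u+\R v$.

The polynomials $v_{\pm1}$ have degree $r-1$, because the sum of the roots of $q_{\pm1}$ is not real.
So no element of the kernel restricts to a nonzero constant on $y=1$ or on $y=-1$.
In particular, $1$ and $(y-a)^r$ are not in the kernel.
After dividing $\Lambda$ by $\Lambda(1)$, we have (ii).

Since $\sigma\equiv u^2+v^2$ modulo $c$, we have $\Lambda(\sigma)=0$.
Conversely, let $\Lambda'$ be positive with $\Lambda'(\sigma)=0$.
The term $G$ in~\eqref{eq:sigma} is a positive combination of all the squares $(cx^jy^l)^2$ with $j+l\leq r-3$.
Hence the kernel of $\Lambda'$ contains $c\,\R[x,y]_{r-3}$, $u$, and $v$.
Thus $\Lambda'$ is a functional on $R_{2r}$ that vanishes on $uR_r+vR_r$.

Suppose that $up+vp'=0$ with $p,p'\in R_r$.
By coprimality, $(p_j,p'_j)$ is a scalar multiple of $(v_j,-u_j)$ for each $j$.
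The three scalars agree, as the coefficients of $x^r$ show.
So $uR_r+vR_r$ has dimension $6r-1$, and it is a hyperplane in $R_{2r}$.
This proves (iii).
\end{proof}

\section{Rank Conditions for Fractional Programs with Convex Polynomials}\label{sect:4}

We return to~\eqref{FP}, under the assumptions of~\cite{YJL}:
\begin{itemize}
\item[\textbf{(A1)}] $K\neq\emptyset$;
\item[\textbf{(A2)}] $f\geq0$ and $g>0$ on $K$;
\item[\textbf{(A3)}] $K$ is bounded.
\end{itemize}
The parameters $L$ and $C$ are called \emph{admissible} if $L>\max_K\|z\|$ and $C>2/\min_Kg$.
Put $\Theta_r:=\sum_j(z_j/L)^{2r}$, so that $\Theta_r<1$ on $K$.
For $r\geq d$, the moment relaxation of~\cite{YJL} is
\begin{align}\label{Qr}
\inf_\Lambda\quad&\Lambda(f)\tag{${\rm Q}_r$}\\
{\rm s.t.}\quad&\Lambda(h_i)\leq0,\ i=1,\ldots,m,\qquad\Lambda(g)\geq1,\nonumber\\
&\Lambda(1+\Theta_r)\leq C,\qquad\mathbf M_r(\Lambda)\succeq0.\nonumber
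\end{align}
The point extracted from a solution is its barycenter.
We first record what Lemma~\ref{lem:ble} gives; compare its use in~\cite{Las25}.

\begin{theorem}\label{thm:pos}
Assume {\bf (A1)}--{\bf (A3)}, let $L,C$ be admissible, and let $r\geq\max\{d,3\}$.
Suppose that \eqref{Qr} has an optimal solution $\Lambda$ of rank at most $3r-3$.
Then $\Lambda(1)>0$, the barycenter of $\Lambda$ solves~\eqref{FP}, and $\inf\eqref{Qr}=\inf\eqref{FP}$.
\end{theorem}

\begin{proof}
If $\Lambda(1)=0$, then Lemma~\ref{lem:ble} gives $\Lambda(g)=\sum_lg^{(2r)}(v_l)\leq0$, which contradicts feasibility.
Hence $\Lambda(1)>0$, and Jensen's inequality holds for $f$, $-g$, and all $h_i$.
It gives $\bar z\in K$, $\Lambda(1)g(\bar z)\geq1$, and
\[
\frac{f(\bar z)}{g(\bar z)}\leq\Lambda(1)f(\bar z)\leq\Lambda(f)=\inf\eqref{Qr}.
\]
For each $a\in K$, the functional $p\mapsto p(a)/g(a)$ is feasible for~\eqref{Qr}.
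Thus $\inf\eqref{Qr}\leq\inf\eqref{FP}$, and the conclusions follow.
\end{proof}

The next theorem shows that extraction and exactness both fail at the next rank.

\begin{theorem}\label{thm:sharp}
Let $K=[-1,1]^2$, described by its four linear inequalities, and let $g=1$.
There is $r_0$ with the following property.
For every $r\geq r_0$ and all admissible $L,C$, there is a convex polynomial $f$ of degree $2r$, positive on $K$, such that
\begin{enumerate}[\upshape (i)]
\item \eqref{Qr} has exactly one optimal solution, and its rank is $3r-2$;
\item $\inf\eqref{Qr}<\inf\eqref{FP}$;
\item the barycenter of this solution does not solve~\eqref{FP}.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\sigma$ and $\Lambda$ from Theorem~\ref{thm:core}, and let $\bar z$ be the barycenter of $\Lambda$.
Put $z^0:=(1/2,0)$.
For $\theta>0$, let $\Lambda_\theta(p):=\Lambda\bigl(p(z^0+\theta(z-\bar z))\bigr)$.
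Then $\Lambda_\theta(\Theta_r)$ is a polynomial in $\theta$ with constant term $\Theta_r(z^0)<1$.
Its coefficient of $\theta^{2r}$ is positive by Theorem~\ref{thm:core}(ii).
Since $C>2$, we can choose $\theta>0$ with $\Lambda_\theta(1+\Theta_r)=C$.

Replace $\Lambda$ by $\Lambda_\theta$, and $\sigma$ by $\sigma(\bar z+(z-z^0)/\theta)$.
This preserves the rank, the SOS property, and statements (i) and (iii) of Theorem~\ref{thm:core}.
The barycenter is now $z^0\in K$.
As the constraints $h_i$ are linear, $\Lambda$ is feasible for~\eqref{Qr}.

For small $\tau>0$, the polynomial
\[
f:=\sigma-\tau(1+\Theta_r)+1+C\tau
\]
is convex and has degree $2r$.
Every feasible $\Lambda'$ satisfies
\[
\Lambda'(f)-1=\Lambda'(\sigma)+\tau\bigl(C-\Lambda'(1+\Theta_r)\bigr)+(1+C\tau)\bigl(\Lambda'(1)-1\bigr).
\]
The three terms on the right are nonnegative, and they vanish for $\Lambda'=\Lambda$.
If they all vanish, then $\Lambda'(\sigma)=0$ and $\Lambda'(1)=1$, so $\Lambda'=\Lambda$.
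This proves (i) and shows that $\inf\eqref{Qr}=1$.

On $K$, we have $f\geq1+(C-2)\tau>1$, which proves (ii).
Finally, $\nabla\Theta_r(z^0)\neq0$, so $\nabla f(z^0)\neq0$ for all but at most one $\tau$.
For such a $\tau$, the interior point $z^0$ is not a minimizer.
\end{proof}

\begin{remark}{\rm
This problem satisfies {\bf (A1)}--{\bf (A3)} and the Slater condition.
Hence it meets every hypothesis of~\cite[Theorem~4.4]{YJL} other than the rank condition.
Two variables are necessary, because univariate convex polynomials are SOS-convex.
}\end{remark}

\subsection{The case of fixed degree}
In Theorem~\ref{thm:sharp}, the degree of the data grows with $r$.
We now keep the degree fixed.

\begin{theorem}\label{thm:fixed}
There are an integer $d_0$, a convex polynomial $p>0$ on $\R^2$ of degree $2d_0$, and a product $\hat c$ of the equations of three distinct real lines, such that the following statements hold.
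\begin{enumerate}[\upshape (i)]
\item $p$ is not congruent to an SOS polynomial modulo $\hat c$.
\item For every $r\geq d_0$, the least rank of a positive functional $\Lambda$ on $\R[x,y]_{2r}$, with $\Lambda(1)=1$, that violates Jensen's inequality for $p$ is exactly $3r-2$.
\item For every $r\geq d_0$, there is an affine function $\ell$ such that~\eqref{FP}, with $f=g=1$ and the single constraint $p-\ell\leq0$, satisfies {\bf (A1)}--{\bf (A3)} and the Slater condition.
For all admissible $L,C$, its relaxation~\eqref{Qr} has an optimal solution of rank $3r-2$ whose barycenter is infeasible.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix an order $d_0$ at which Theorem~\ref{thm:core} holds, with polynomial $\sigma$ and functional $\Lambda_0$.
For $\delta>0$, define an automorphism of the vector space $\R[x,y]_j$ by
\[
(\mathcal T_j\pi)(z):=(1+\delta x)^j\,\pi\bigl(z/(1+\delta x)\bigr).
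\]
These maps respect products.
For small $\delta$, the polynomial $p:=\mathcal T_{2d_0}(\sigma-\delta)$ is positive and convex, and $p^{(2d_0)}$ is positive definite.
Put $\hat c:=\mathcal T_3c=y(y^2-(1+\delta x)^2)$.
Its three lines have distinct directions.

Suppose that $p\equiv\sum_l\pi_l^2$ modulo $\hat c$.
Then each $\pi_l$ has degree at most $d_0$ on each line.
If $\deg\pi_l>d_0$, its leading form vanishes in the three directions.
That form is then divisible by $\hat c^{(3)}$, and we can lower the degree of $\pi_l$ modulo $\hat c$.
So we may assume that $\deg\pi_l\leq d_0$.
Applying $\Lambda_0\circ\mathcal T_{2d_0}^{-1}$ now gives $-\delta\geq0$, a contradiction.

(ii) We use the extreme-ray argument of~\cite{Ble12}.
Let $\hat R_l$ be the image of $\R[x,y]_l$ modulo $\hat c$, of dimension $3l$.
A nonzero positive semidefinite Gram matrix on $\hat R_r$ gives a nonzero function on the three lines.
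Hence the cone of sums of squares of elements of $\hat R_r$ is closed.
Its dual cone is pointed, because these squares span $\hat R_{2r}$.
By (i), some $\Lambda$ spanning an extreme ray of the dual cone satisfies $\Lambda(p)<0$.

Let $\mathcal K\subset\hat R_r$ be the kernel of $\Lambda$.
If a functional $\Lambda'$ on $\hat R_{2r}$ vanishes on $\mathcal K\hat R_r$, then $\Lambda\pm\tau\Lambda'$ is positive for small $\tau$, so $\Lambda'\in\R\Lambda$.
Thus $\mathcal K\hat R_r$ spans a space of dimension $6r-1$.
This forces $\dim\mathcal K\geq2$, and hence $\rank\Lambda\leq3r-2$.

If $\Lambda(1)=0$, repeated use of the Cauchy--Schwarz inequality shows that $\Lambda$ vanishes on $\R[x,y]_{2r-1}$.
Then $\Lambda(p)=\Lambda(p^{(2r)})\geq0$, since a nonnegative binary form is SOS.
This is impossible, so we may normalize $\Lambda(1)=1$.
Now $\Lambda(p)<0<p(\bar z)$, and Jensen's inequality fails.
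By Lemma~\ref{lem:ble}, it cannot fail at a rank below $3r-2$.

(iii) Take $\Lambda$ from the proof of (ii), with barycenter $\bar z=(\bar x,\bar y)$, and put $\ell:=\tau(x-\bar x)$.
Then $\Lambda(p-\ell)<0<(p-\ell)(\bar z)$.
The set $K=\{p\leq\ell\}$ is compact.
Any given point with $x>\bar x$ is strictly feasible for large $\tau$.
Hence, for large $\tau$, the Slater condition holds and every admissible $L$ is so large that $\Lambda(\Theta_r)\leq1$.
Thus $\Lambda$ is feasible for~\eqref{Qr}.
It is optimal because $\Lambda(f)=1$ and $f=g$.
\end{proof}

\section{Conclusions}\label{sect:5}

For all sufficiently large $r$, the largest rank bound that guarantees extraction from the Charnes--Cooper relaxation with convex polynomial data is $3r-3$.
It is the same as the bound that guarantees a representing measure on projective space.

Our constants are very large, and we have not determined the threshold at small orders.
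For data of fixed degree, Theorem~\ref{thm:fixed} shows that extraction can fail at rank $3r-2$, but not that the optimal value can be wrong.
Finally, our polynomials are not homogeneous.
Whether convex forms satisfy Jensen's inequality beyond rank $3r-3$ at large orders is not decided here.

\begin{thebibliography}{99}

\bibitem{AP}
A.~A. Ahmadi and P.~A. Parrilo.
\newblock A complete characterization of the gap between convexity and SOS-convexity.
\newblock {\em SIAM J. Optim.}, 23(2):811--833, 2013.

\bibitem{Ble09}
G.~Blekherman.
\newblock Convex forms that are not sums of squares.
\newblock arXiv:0910.0656, 2009.

\bibitem{Ble12}
G.~Blekherman.
\newblock Nonnegative polynomials and sums of squares.
\newblock {\em J. Amer. Math. Soc.}, 25(3):617--635, 2012.

\bibitem{Ble15}
G.~Blekherman.
\newblock Positive Gorenstein ideals.
\newblock {\em Proc. Amer. Math. Soc.}, 143(1):69--86, 2015.

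\bibitem{BS}
G.~Blekherman and R.~Sinn.
\newblock Extreme rays of Hankel spectrahedra for ternary forms.
\newblock {\em J. Symbolic Comput.}, 79:23--42, 2017.

\bibitem{BE}
P.~Borwein and T.~Erd\'elyi.
\newblock {\em Polynomials and Polynomial Inequalities}.
\newblock Springer, 1995.

\bibitem{CC}
A.~Charnes and W.~W. Cooper.
\newblock Programming with linear fractional functionals.
\newblock {\em Naval Res. Logist. Quart.}, 9:181--186, 1962.

\bibitem{CF}
R.~E. Curto and L.~A. Fialkow.
\newblock Solution of the truncated complex moment problem for flat data.
\newblock {\em Mem. Amer. Math. Soc.}, 119(568), 1996.

\bibitem{ElK}
B.~El~Khadir.
\newblock On sum of squares representation of convex forms and generalized Cauchy--Schwarz inequalities.
\newblock {\em SIAM J. Appl. Algebra Geom.}, 4(2):377--400, 2020.

\bibitem{Sextic}
Every convex ternary sextic is a sum of squares.
\newblock Preprint, arXiv:2612.18636, 2026.

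\bibitem{Gan}
F.~R. Gantmacher.
\newblock {\em The Theory of Matrices}, volume~2.
\newblock Chelsea, 1959.

\bibitem{KS}
K.~Kurdyka and S.~Spodzieja.
\newblock Convexifying positive polynomials and sums of squares approximation.
\newblock {\em SIAM J. Optim.}, 25(4):2512--2536, 2015.

\bibitem{Las09}
J.-B. Lasserre.
\newblock Convexity in semialgebraic geometry and polynomial optimization.
\newblock {\em SIAM J. Optim.}, 19(4):1995--2014, 2009.

\bibitem{Las25}
J.-B. Lasserre.
\newblock Rank conditions for exactness of semidefinite relaxations in polynomial optimization.
\newblock arXiv:2501.06052, 2025.

\bibitem{LN}
J.-B. Lasserre and T.~Netzer.
\newblock SOS approximations of nonnegative polynomials via simple high degree perturbations.
\newblock {\em Math. Z.}, 256(1):99--112, 2007.

\bibitem{Sau}
J.~Saunderson.
\newblock A convex form that is not a sum of squares.
\newblock {\em Math. Oper. Res.}, 48(1):569--582, 2023.

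\bibitem{YJL}
C.~Yang, L.~Jiao, and J.~H. Lee.
\newblock The Charnes--Cooper transformation and fractional programs with convex polynomials.
\newblock arXiv:2510.16400, 2025.

\end{thebibliography}

\end{document}
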